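\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\Lip}{\operatorname{Lip}}

\title{The Price of Unknown Dynamics: Perturbational Complexity Characterizes Reinforcement Learning with a Simulator beyond Hilbert Spaces}
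\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) with function approximation is sample-efficient when one is given a sampling distribution on which small regression error implies small error under every policy. We show that, with a generative simulator, it is enough that such a distribution exists. For any Bellman-complete function class, convex or not, one algorithm competes with the best sampling distribution for the unknown environment. It needs no bound on density ratios, eigenvalues or eluder dimension, and no class of transition models. Its cost is linear in the domain entropy, which is the number of bits needed to describe one state-action pair. We prove that this dependence is optimal up to logarithmic factors. Without a bound on the domain entropy, unknown dynamics can cost exponentially many samples in the horizon. As a consequence, consider rewards in the unit ball of a Banach space of polynomial complexity, such as the Barron space of two-layer networks, with optimal Q-functions of polynomial norm. RL with unknown transitions is then efficient if and only if the known-transition perturbational complexity of Long and Han decays polynomially.
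\end{abstract}

\section{Introduction}
In high dimensions, a value function can usually be learned on average over a sampling distribution, but not uniformly. A reinforcement learning (RL) algorithm must nevertheless evaluate policies that visit states with other frequencies. The choice of the sampling distribution therefore matters as much as the choice of the function class.

Long and Han \cite{LH} measured this effect by the \emph{perturbational complexity by distribution mismatch}. For a transition probability $P$, the quantity $\Delta_P(\epsilon)$ is the largest expectation that any policy assigns to a function of norm at most one and $L^2(\nu)$ norm at most $\epsilon$, for the best distribution $\nu$. They proved that its decay is necessary for learning rewards in the unit ball of any Banach space. In a reproducing kernel Hilbert space (RKHS) they proved that it is also sufficient, provided that $P$ is known.

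The best $\nu$ depends on $P$. For a family $\cM$ with unknown transitions, they introduced a second quantity $\Delta_{\cM}$, defined by an infimum over all exploration algorithms. Their upper bound starts from an algorithm attaining that infimum. This leaves open when a good exploration algorithm exists and what it should do. We study the following question:\\

\emph{If the unknown environment has a good sampling distribution, can a simulator find one, and at what cost?}\\

The difficulty is that a good $\nu$ may be supported on states that no policy reaches. Such states can be informative because the function class ties their values to those of many reachable states. The set $\cZ$ of all state-action pairs is exponentially large, so they cannot be found by exhaustive search.

Our approach is to regard exploration as an online covering problem. Suppose an optimistic policy performs worse than predicted. Its trajectories then expose a function $g$ that is small on the data collected so far but has a large expectation under that policy. Every good $\nu$ must give $g^2$ substantial mass. This is a linear constraint on $\nu$, and it is known on all of $\cZ$, including the unreachable part. We satisfy these constraints as they arrive by increasing sampling weights multiplicatively. The total weight exceeds that of the best distribution by a factor of about $\ln|\cZ|$.
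\newline

\noindent\textbf{Our Contribution}
\begin{enumerate}
\item We give an algorithm for arbitrary Bellman-complete classes whose guarantee depends on the known-transition complexity of the true environment (Theorem~\ref{thm:upper}). Let $\cG$ be a finite class whose differences have perturbational complexity below $\delta$ at scale $\epsilon$. With horizon $H$, the algorithm finds a $3H\delta$-optimal policy using
\[
\widetilde O\big(H\ln|\cG|\,\ln|\cZ|\,/\,(\epsilon^2\delta^2)\big)
\]
queries. Covering numbers replace the cardinalities for infinite sets.
\item We show that the factor $\ln|\cZ|$ is optimal up to logarithms (Theorem~\ref{thm:lower}). The example is a Banach space satisfying the Bellman assumption of \cite{LH}, and it separates $\Delta_{\cM}$ from $\sup_P\Delta_P$ exponentially in the horizon.
\item For the Barron space and for kernels with H\"older continuous features, we obtain the convergence rate of \cite[Theorem~4]{LH} with $\Delta_P$ in place of $\Delta_{\cM}$, at the cost of logarithms and a polynomial factor in the dimension (Theorem~\ref{thm:banach}). No exploration algorithm has to be supplied, and the Bellman assumption is weakened to a norm bound on the optimal Q-functions. The algorithm can also construct a good sampling distribution without observing rewards.
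\item For all Banach spaces of polynomial complexity, under a polynomial bound on these norms, we characterize the families on which RL is efficient (Theorem~\ref{thm:char}). They are exactly those on which it is efficient when the transitions are revealed.
\end{enumerate}
All results concern sample complexity. We make no claim of computational efficiency.
\newline

\noindent\textbf{Related Literature}
The closest work is \cite{LH}; see also the survey \cite{LHsurvey}, which discusses the Barron space. Offline and hybrid RL assume that a suitable distribution is supplied. Its quality is measured by density ratios \cite{CJ} or relative to the function class \cite{XCJMA,Song}. With a simulator, one can compute a design that controls the error at every pair when the class is linear \cite{LSW} or the kernel has small information gain \cite{Yeh}. For two-layer networks and many kernels, uniform control suffers from the curse of dimensionality.

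Xie, Foster, Bai, Jiang and Kakade \cite{XFBJK} showed that the existence of a distribution with bounded density ratios, called coverability, suffices for online RL under Bellman completeness. They also showed that a relaxation defined through Bellman residuals does not suffice online. Mhammedi, Foster and Rakhlin \cite{MFR} replaced completeness by realizability when resets are available, still under coverability. Coverability with coefficient $K$ implies $\Delta_P(\epsilon)\le\sqrt{HK}\epsilon$. Our condition also holds in problems that are exponentially hard online or with resets to visited states (Section~\ref{sec:discussion}). Guarantees for those access models therefore cannot imply ours. The model-based bounds of \cite{FKQR} pay for estimating the model, whereas our set of possible transitions may be arbitrarily large.

We borrow two techniques. Optimism over a global confidence set comes from \cite{Jiang,Zanette,JLM}. The multiplicative update and its analysis come from online set cover and online covering programs \cite{AAABN,BN}. What is new in the upper bound is the reduction of exploration to such a program. It is related in spirit to the equivalence between short certificates and query learning \cite{HPRW}.
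\newline

\noindent\textbf{Notation}:
We write $[H]=\{1,\dots,H\}$ and $\rho(g)=\int g\,\mathrm d\rho$. The uniform norm is $\|\cdot\|_\infty$, and $\Lip$ denotes the Lipschitz constant. The letter $C$ denotes a universal constant whose value may change. The notation $\widetilde O$ hides logarithms of the displayed factors and of the inverse failure probability. A net of a set is always a subset of it.

\section{Preliminary}
\subsection{Markov Decision Process}
Consider an episodic Markov decision process (MDP) $(\cS,\cA,H,P,r,\mu)$, and put $\cZ=\cS\times\cA$. The initial distribution $\mu$ is known. A query to the generative simulator specifies any $(h,z)\in[H]\times\cZ$. It returns a state drawn from $P_h(\cdot\,|\,z)$ and the value $r_h(z)$ plus independent standard Gaussian noise. The upper bounds only use that the noise is centered and $1$-subgaussian. Running a policy for one episode takes $H$ queries.

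Let $\rho_h^\pi$ be the law of the pair visited at step $h$ by the policy $\pi$. Set
\[
J(\pi)=\sum_{h=1}^H\rho_h^\pi(r_h),\qquad J^*=\sup_\pi J(\pi),\qquad
\|g\|_{\Pi(P)}=\sup_{h,\pi}|\rho_h^\pi(g)|.
\]
The Bellman operator is
\[
(\cT_hf)(z)=r_h(z)+\EE_{s'\sim P_h(\cdot|z)}\max_a f(s',a).
\]
We write $\cT_h^0$ for this operator with zero reward. The optimal Q-functions satisfy $Q_h^*=\cT_hQ_{h+1}^*$ and $Q_{H+1}^*=0$. We assume that the functions considered have measurable greedy policies, as is the case for continuous functions and compact $\cA$. If $\pi$ is greedy for $(f_1,\dots,f_H)$ and $f_{H+1}=0$, a telescoping sum gives
\begin{equation}\label{eq:telescope}
\EE_{s\sim\mu}\max_af_1(s,a)-J(\pi)=\sum_{h=1}^H\rho_h^\pi(f_h-\cT_hf_{h+1}).
\end{equation}

\subsection{Function Classes and Domain Entropy}
For a class $\cG$ of functions on $\cZ$, let $N(\cG,\eta)$ be the smallest size of an $\eta$-net in the uniform norm. Let $N_{\cZ}(\cG,\eta)$ be the smallest size of an $\eta$-net of $\cZ$ in the pseudometric
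\[
d_{\cG}(z,z')=\sup_{g\in\cG}|g(z)-g(z')|.
\]
We call $\ln N_{\cZ}$ the \emph{domain entropy}. It is at most $\ln|\cZ|$. For $1$-Lipschitz functions on a subset of the unit ball of $\mathbb R^d$, it is at most $d\ln(3/\eta)$ when $\eta\le1$.

\section{Problem Setup}
The next definition is that of \cite{LH}, with an arbitrary class in place of a unit ball.

\begin{defn}
For a class $\cD$ containing zero, the \emph{perturbation response} and the \emph{known-transition perturbational complexity} are
\[
\cR(P,\cD,\epsilon,\nu)=\sup\{\|g\|_{\Pi(P)}:g\in\cD,\ \|g\|_{L^2(\nu)}\le\epsilon\},\qquad
\Delta_P(\cD,\epsilon)=\inf_\nu\cR(P,\cD,\epsilon,\nu).
\]
The infimum is over all probability distributions on $\cZ$.
\end{defn}

\subsection{General Function Classes}
Our general upper bound uses completeness in the form of \cite{JLM}. Ordinary Bellman completeness is the case $\cF=\cG$.

\begin{asm}\label{asm:complete}
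The learner knows classes $\cF\subset\cG$ of functions $\cZ\to[-\frac12,\frac12]$ such that $Q_h^*\in\cF$ for all $h\in[H]$, and $\cT_hf\in\cG$ for all $f\in\cF$ and $h<H$.
\end{asm}

Larger ranges are handled by scaling the rewards. The relevant perturbations are the differences $\cG-\cG=\{g-g':g,g'\in\cG\}$.

\subsection{Banach Spaces}
Let $\cB$ be a Banach space of continuous functions on $\cZ$ with $\|\cdot\|_\infty\le\|\cdot\|_{\cB}$, and let $\cB_1$ be its unit ball. As in \cite{LH}, a \emph{family} $\cM$ consists of all MDPs whose transition probability belongs to a given set and whose rewards satisfy $r_h\in\cB_1$ for every $h$. We abbreviate $\Delta_P(\epsilon)=\Delta_P(\cB_1,\epsilon)$. Scaling gives $\Delta_P(c\epsilon)\le c\Delta_P(\epsilon)$ for $c\ge1$.

Let $\xi$ range over the adaptive algorithms that make $n$ queries and ignore rewards. Let $\nu^{P,\xi}$ be the average of the laws of the $n$ queried pairs. The unknown-transition complexity of \cite{LH} is
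\[
\Delta_{\cM}(n^{-1/2})=\inf_\xi\sup_P\cR(P,\cB_1,n^{-1/2},\nu^{P,\xi})\ \ge\ \sup_P\Delta_P(n^{-1/2}).
\]
The corresponding upper bound in \cite{LH} assumes that every member of $\cM$ satisfies
\begin{equation}\label{eq:bellman}
\|\cT_hg\|_{\cB}\le\|g\|_{\cB}+1\quad\text{for all }g\in\cB,\ h\in[H].
\end{equation}
We use the following condition, which \eqref{eq:bellman} implies with $\Lambda=H$.

\begin{asm}\label{asm:real}
For a known $\Lambda\ge1$, every member of $\cM$ satisfies $\|Q_h^*\|_{\cB}\le\Lambda$ for all $h$.
\end{asm}

\section{Lower Bound}
\subsection{The Case of Known Transition}
We recall the result that makes perturbational complexity a necessary condition.

\begin{prop}[{\cite[Theorems~1 and~2]{LH}}]\label{prop:LH}
For every family $\cM$ and every estimate $\hat J$ based on $n$ queries,
\[
\sup_{M\in\cM}\mathbb P\Big(|\hat J-J^*|\ge\tfrac13\Delta_{\cM}(n^{-1/2})\Big)\ge\tfrac14.
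\]
If the family has a single transition probability $P$, this holds with $\Delta_P$ in place of $\Delta_{\cM}$.
\end{prop}

\subsection{The Case of Unknown Transition}
Unknown transitions add a further cost, which can be almost as large as the domain entropy.

\begin{thm}\label{thm:lower}
Let $H\ge2$ and $L=2^H$. There are a finite set $\cZ$ with $\ln|\cZ|\le CL\ln L$, a space $\cB$, and a family $\cM$ with horizon $H$ and deterministic transitions, with the following properties.
\begin{enumerate}[(i)]
\item Condition \eqref{eq:bellman} holds. The Rademacher complexity of $\cB_1$ on any $m$ points is at most $C\sqrt{H/m}\,\ln(em)$.
\item $\Delta_P(\epsilon)\le4(2H\epsilon^2)^{1/3}$ for every $P$ in the family and every $\epsilon>0$.
\item Every algorithm with $n\le L/8$ queries has $\EE[J^*-J(\hat\pi)]\ge1/4$ on some member of $\cM$. Also, $\Delta_{\cM}(n^{-1/2})\ge1/2$ whenever $2n^2\le L$.
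\item The members used in (iii) all satisfy Assumption~\ref{asm:complete} with one class $\cF=\cG\subset\cB_1$ of size at most $L^3$.
\end{enumerate}
\end{thm}

The MDP has $L$ parallel chains, each with a secret label at every step after the first. One query can examine many chains at once, but only if it names their labels. At the first step the labels have a negligible effect on functions of unit norm, so a good sampling distribution need not test them. Their effect then roughly doubles at each step.

\begin{proof}
\emph{States and actions.} Let $\mathbf u_1,\dots,\mathbf u_L$ be the coordinate vectors of $\mathbb R^L$. A \emph{row of level $h$} is a vector in $[0,1]^L$ whose entries are multiples of $2^{1-h}$ and are all equal, with at most one exception. A state consists of a level $h\in[H]$, a set $U\subset[L]$ of chains, a row $e_v$ of level $h$ for each $v\in U$, and one of two types.
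\begin{itemize}
\item In a \emph{menu}, the rows are arbitrary.
\item In a \emph{probe}, each row is zero or a coordinate vector. At level $1$ all its rows are zero.
\end{itemize}
The actions are $0,1,\dots,L$. For $z=(s,a)$, the set $U(z)$ of \emph{active} chains is $U\cap\{a\}$ if $s$ is a menu, and $U$ if $s$ is a probe. There are at most $L^3$ rows of each level, so $\ln|\cZ|\le CL\ln L$. The initial state is the menu of level $1$ with $U=[L]$ and all rows equal to $\mathbf u_1$.

\emph{Transitions.} A transition probability is specified by labels $\kappa_h(v)\in[L]$ for $h\in[H]$ and $v\in[L]$, with $\kappa_1\equiv1$. Suppose a pair $z$ of level $h<H$ is queried at step $h$. Put $x_v=e_v(\kappa_h(v))$ for $v\in U(z)$. The next state is the menu of level $h+1$ with chain set $U(z)$ and rows
\begin{equation}\label{eq:transition}
e_v'(i)=\begin{cases}(1+x_v)/2,&i=\kappa_{h+1}(v),\\(1-x_v)/2,&i\ne\kappa_{h+1}(v).\end{cases}
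\end{equation}
Every other query leads to a fixed state with $U=\emptyset$. By induction, a pair reachable at step $h$ has either no active chain or one active chain $v$ with row $\mathbf u_{\kappa_h(v)}$. Denote the latter pair by $z_{h,v}$.

\emph{The space.} Put $\lambda_h=1+2^{H-h}$, so that $(1+\lambda_h)/2=\lambda_{h+1}$. An \emph{atom of level $h$} vanishes at the other levels and has the form
\[
F(z)=\max_{v\in U(z)}\Phi_v(e_v(i_v))
\]
at level $h$, where an empty maximum is zero. Here $i_v\in[L]$, and the functions $\Phi_v:[0,1]\to[0,\infty)$ satisfy
\begin{equation}\label{eq:atom}
\sum_{v=1}^L\big[\Phi_v(0)+\lambda_h\Lip(\Phi_v)\big]\le1.
\end{equation}
In particular $\sum_v\|\Phi_v\|_\infty\le1$. Let $\cB_1$ be the closed absolutely convex hull of all atoms, and let $\cB$ be its span with this unit ball. The space does not depend on the labels.

\emph{Proof of (i).} Let $f=\sum_jc_jF^j$ be a combination of atoms with $\sum_j|c_j|\le1$, and let $h<H$. Only atoms of level $h+1$ contribute to $\cT_h^0f$, so we discard the others. At a menu, action $0$ has value zero, and every other action activates at most one chain. Hence at level $h$,
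\[
(\cT_h^0f)(z)=\max_{v\in U(z)}\Phi_v(x_v),\qquad
\Phi_v(x)=\max\Big\{0,\sum_jc_j\Phi_v^j\Big(\frac{1\pm x}2\Big)\Big\},
\]
where the sign in the $j$-th term is positive exactly when $i_v^j=\kappa_{h+1}(v)$. At other levels $\cT_h^0f$ vanishes. Moreover,
\[
\Phi_v(0)+\lambda_h\Lip(\Phi_v)\le\sum_j|c_j|\Big[\Phi_v^j(0)+\frac{1+\lambda_h}2\Lip(\Phi_v^j)\Big].
\]
Summing over $v$ shows that $\cT_h^0f$ is an atom of level $h$. Also $\cT_H^0=0$ on $\cB$. Continuity and positive homogeneity give $\|\cT_h^0g\|_{\cB}\le\|g\|_{\cB}$, and \eqref{eq:bellman} follows.

Deleting from an atom all chains with $\|\Phi_v\|_\infty\le\eta$ changes it by at most $\eta$ and leaves at most $1/\eta$ chains. Each remaining chain is specified to accuracy $\eta$ by $v$, $i_v$, and one of $e^{C/\eta}$ Lipschitz functions. Thus the atoms have uniform entropy at most $CH/\eta^2$. Dudley's entropy bound gives the stated Rademacher complexity for the atoms and their negatives. Passing to the closed convex hull does not change it.

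\emph{Proof of (ii).} Put $q=(2H\epsilon^2)^{1/3}$. We may assume $q<1$. Let $\nu$ be the equal mixture of two distributions. The first is uniform on the $HL$ pairs $z_{h,v}$. The second draws a uniform level $h$ and a probe, with action $0$, that contains each chain independently with probability $q$. Its rows are $\mathbf u_{\kappa_h(v)}$ if $h\ge2$, and zero if $h=1$.

Let $F$ be an atom of level $h$, and let $a_u$ be the value contributed by chain $u$ when it is present in this probe. Then $\sum_ua_u\le1$. For $h\ge2$ we have $a_v=F(z_{h,v})$. For $h=1$ these two numbers differ by at most $1/\lambda_1\le2/L$. If $v\in U$, then
\[
0\le\max_{u\in U}a_u-a_v\le\sum_{u\in U\setminus\{v\}}a_u.
\]
Let $E_{h,v}$ be the event that $\nu$ draws a probe of level $h$ containing $v$. We obtain
\[
\big|\EE_\nu[F\mid E_{h,v}]-F(z_{h,v})\big|\le q+2/L.
\]
This is trivial for atoms of other levels, and it extends by linearity to $\cB_1$. Since $\nu(E_{h,v})=q/(2H)$, every $f\in\cB_1$ with $\|f\|_{L^2(\nu)}\le\epsilon$ satisfies
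\[
|f(z_{h,v})|\le q+2/L+\epsilon\sqrt{2H/q}=2q+2/L.
\]
The uniform part of $\nu$ also gives $|f(z_{h,v})|\le\epsilon\sqrt{2HL}=q\sqrt{Lq}$. Use the first bound if $q\ge1/L$, and the second otherwise.

\emph{Proof of (iii).} Draw the labels for $h\ge2$ independently and uniformly, and run the algorithm with zero reward. Say that a queried pair $z$ of level $h$ \emph{opens} $v$ if $v\in U(z)$ and $e_v(\kappa_h(v))>0$. We claim that
\begin{equation}\label{eq:opened}
\EE[\text{number of opened chains}]\le2n.
\end{equation}
A query at a menu opens at most one chain. To treat probes, fix $v$ and consider a modified run in which \eqref{eq:transition} is always evaluated with $x_v=0$. The returned row of $v$ is then constant, so the modified run is independent of the labels of $v$. The two runs agree up to and including the choice of the first query that opens $v$. In the modified run, a probe opens $v$ with probability at most $1/L$, since it tests at most one label of $v$, and none at level $1$. Thus $v$ is first opened by a probe with probability at most $n/L$. Summing over $v$ proves \eqref{eq:opened}.

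Let $r^v$ be the reward that is zero before step $H$ and, at step $H$, is the atom of level $H$
\[
r_H^v(z)=\tfrac12e_v(\kappa_H(v))\,\mathbf 1\{v\in U(z)\}.
\]
Its optimal value is $1/2$. For any fixed policy, the values under $r^1,\dots,r^L$ sum to at most $1/2$. Choose $v$ uniformly and couple the runs under $r^v$ and under zero reward, using the same randomness. They agree unless $v$ is opened in the latter. Therefore
\[
\EE J(\hat\pi)\le\frac1{2L}+\frac12\cdot\frac{2n}L\le\frac14,
\]
which proves the first claim. For an algorithm $\xi$ that ignores rewards, \eqref{eq:opened} bounds the average of $\|r_H^v\|^2_{L^2(\nu^{P,\xi})}$ over $P$ and $v$ by $2n/L$. If $2n^2\le L$, some $P$ and $v$ make this squared norm at most $1/n$, while $\|r_H^v\|_{\Pi(P)}=1/2$.

\emph{Proof of (iv).} Let $\cF$ consist of zero and the functions $\frac12\psi(e_v(i))\mathbf 1\{v\in U(z)\}$ supported on one level $h$, where $\psi$ is a composition of $H-h$ maps $x\mapsto(1\pm x)/2$. Then $|\cF|\le1+L^2(L-1)\le L^3$. Each $\psi$ is affine, has slope $\pm2^{h-H}$, and maps $[-1,1]$ into itself. Hence $\psi(0)\le1-2^{h-H}$, which gives \eqref{eq:atom}. These functions are nonnegative, so by \eqref{eq:transition} the class is closed under each $\cT_h^0$. It contains every $r_H^v$, and hence every optimal Q-function for these rewards.
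\end{proof}

\section{Upper Bound}
\subsection{The Case of General Function Classes}
Fix $\epsilon,\delta>0$, $\eta\ge0$ and $p\in(0,1)$. Let $\cF_0\subset\cG_0$ be finite uniform $\eta$-nets of $\cF$ and $\cG$, and put $\cD_0=\cG_0-\cG_0$. Let $\cZ_0$ be a finite $\epsilon/4$-net of $\cZ$ for $d_{\cG}$. Choose $\ell$ and an integer $n\ge5$ such that, with $\beta=900\ell$,
\begin{equation}\label{eq:parameters}
\ell\ge\max\Big\{n\eta^2,\ \ln\frac{6H|\cG_0|^2}p\Big\},\qquad n\epsilon^2\ge32\beta\ln(n|\cZ_0|).
\end{equation}
Choose $m$ so that the empirical distribution $\hat\rho$ of $m$ independent samples from any $\rho$ satisfies
\begin{equation}\label{eq:uniform}
\mathbb P\Big(\max_{g\in\cD_0}|\hat\rho(g)-\rho(g)|>\delta\Big)\le\frac p{2nH}.
\end{equation}
By Hoeffding's inequality, $m=\lceil2(\ell+\ln n)/\delta^2\rceil$ always suffices.

Algorithm~\ref{alg} maintains positive weights $w$ on $\cZ_0$. We write
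\[
|w|=\sum_{z\in\cZ_0}w(z),\qquad\|g\|_w^2=\sum_{z\in\cZ_0}w(z)g(z)^2.
\]
The weights only increase, so old data remain useful and only the increments have to be sampled.

\begin{algorithm}[ht]
\caption{Optimistic Fitting with an Online Design}\label{alg}
\textbf{Initialize:} $w\equiv1/|\cZ_0|$, with an empty data set. Repeat the following round.
\begin{enumerate}
\item \emph{Fit.} Let $(y_{h,i},s'_{h,i})$ be the reward and next state observed at $(h,z_i)$. For $h<H$ and $f\in\cF_0$, and for $h=H$ and $f=0$, choose
\[
\hat\cT_hf\in\arg\min_{g\in\cG_0}\sum_i\big[g(z_i)-y_{h,i}-\max_af(s'_{h,i},a)\big]^2.
\]
\item \emph{Plan.} Maximize $\EE_{s\sim\mu}\max_af_1(s,a)$ over $f_1,\dots,f_H\in\cF_0$, with $f_{H+1}=0$, subject to
\[
\|f_h-\hat\cT_hf_{h+1}\|_w\le16\sqrt\ell\quad\text{for all }h.
\]
Fail if this is infeasible. Otherwise let $\hat J$ be the maximum, and let $\hat\pi$ be greedy for a maximizer.
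\item \emph{Test.} Run $\hat\pi$ for $m$ episodes, obtaining empirical distributions $\hat\rho_h$. Look for $h\in[H]$ and $g\in\cD_0$ with $\|g\|_w^2\le\beta$ and $\hat\rho_h(g)>2\delta$. If there are none, \textbf{return} $\hat\pi$, $\hat J$ and $\hat\nu=w/|w|$.
\item \emph{Cover.} For the function $g$ just found, put $w_t=we^{tg^2}$. Choose $t>0$ with $\|g\|_{w_t}^2=2\beta$. Fail if no such $t$ exists or if $|w_t|\ge n/2$.
\item \emph{Sample.} Draw $\lceil|w_t|-|w|\rceil$ independent points from the distribution proportional to $w_t-w$. Query each at every step $h$, add the results to the data, and set $w\leftarrow w_t$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{asm:complete}, \eqref{eq:parameters} and \eqref{eq:uniform} hold. Algorithm~\ref{alg} makes at most $H[n+m(1+n/\ell)]$ queries. With probability at least $1-p$, both of the following hold.
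\begin{enumerate}[(i)]
\item If the algorithm returns, then
\[
J^*-\eta\le\hat J\le J(\hat\pi)+H(3\delta+\eta).
\]
In particular, $J^*-J(\hat\pi)$ and $|\hat J-J^*|$ are at most $3H\delta+2H\eta$.
\item If $\Delta_P(\cG-\cG,\epsilon)<\delta$ for the true transition probability $P$, then the algorithm returns.
\end{enumerate}
\end{thm}

\begin{rem}
For a finite class, take $\eta=0$ and $\epsilon,\delta\le1$. Given the best $\nu$, the usual least-squares bound calls for order $\ell/\epsilon^2$ points. Our design uses $\widetilde O(\ell\ln|\cZ_0|/\epsilon^2)$ points. Adding the test episodes gives the bound in the introduction. For the class in Theorem~\ref{thm:lower}(iv), we have $\cG-\cG\subset2\cB_1$, so this bound is $L\operatorname{polylog}L$ at constant accuracy. The lower bound is $L/8$. The factor $\ln|\cZ|$ therefore cannot be replaced by any smaller power of it, even at the cost of a larger polynomial in $H$, $\ln|\cG|$, $1/\epsilon$ and $1/\delta$.
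\end{rem}

We first bound the growth of the weights. The argument is the potential analysis of online covering \cite{AAABN,BN}.

\begin{lem}\label{lem:cover}
Suppose a distribution $\nu_0$ on $\cZ_0$ satisfies $\nu_0(g^2)\ge\epsilon^2/4$ for every $g$ passed to Step~4. Then Step~4 never fails.
\end{lem}

\begin{proof}
Each such $g$ is nonzero on $\cZ_0$, so the required $t$ exists. Perform the updates continuously. At any moment,
\[
w(z)=|\cZ_0|^{-1}\exp\Big(\sum_jt_jg_j(z)^2\Big),
\]
where the last update may be incomplete. Put $\sigma=\sum_jt_j$. During an update,
\[
\frac{\mathrm d|w_t|}{\mathrm dt}=\|g\|_{w_t}^2\le2\beta,
\]
so $|w|\le1+2\beta\sigma$. On the other hand,
\[
\ln|w|\ge\nu_0(\ln w)\ge-\ln|\cZ_0|+\sigma\epsilon^2/4.
\]
If $|w|$ ever equals $n/2$, these inequalities and \eqref{eq:parameters} give
\[
\frac n2\le1+\frac{8\beta\ln(n|\cZ_0|)}{\epsilon^2}\le1+\frac n4.
\]
This contradicts $n\ge5$.
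\end{proof}

For each $(h,f)$ in Step~1, fix $\bar\cT_hf\in\cG_0$ within uniform distance $\eta$ of $\cT_hf$. This is also possible for $h=H$, since $\cT_H0=Q_H^*$. These functions are used only in the analysis.

\begin{lem}\label{lem:regression}
The algorithm has at most $1+n/(2\beta)$ rounds and draws at most $n$ points in Step~5. With probability at least $1-p/2$, in every round and for every $(h,f)$ in Step~1,
\begin{equation}\label{eq:regression}
\|\hat\cT_hf-\bar\cT_hf\|_w\le12.5\sqrt\ell.
\end{equation}
\end{lem}

\begin{proof}
A completed update raises $\|g\|_w^2$ by at least $\beta$. Since $|g|\le1$, it raises $|w|$ by at least $\beta\ge1$. The total weight stays below $n/2$, and rounding an increment up at most doubles it. This proves the two counts.

Fix $(h,f)$ and let
\[
\zeta_i=y_{h,i}+\max_af(s'_{h,i},a)-(\cT_hf)(z_i).
\]
Given $z_i$ and the past, $\zeta_i$ is centered and subgaussian with variance proxy at most $2$. Fix $g\in\cG_0$ and put $b_i=(g-\cT_hf)(z_i)$. For either sign, $\exp\sum_i(\pm\zeta_ib_i/4-b_i^2/16)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-2e^{-\ell}$, at all times
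\begin{equation}\label{eq:noise}
\Big|\sum_i\zeta_ib_i\Big|\le\frac14\sum_ib_i^2+4\ell.
\end{equation}

Next fix $g\in\cD_0$, and let $\nu_i$ be the conditional law of $z_i$ given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i(\nu_i(g^2)/2-g(z_i)^2)$ is a supermartingale. The initial weight is $1$, and Step~5 ensures that $\sum_i\nu_i$ dominates all weight added since. With probability at least $1-e^{-\ell}$, at the start of every round,
\begin{equation}\label{eq:rounding}
\|g\|_w^2\le1+\sum_i\nu_i(g^2)\le2\sum_ig(z_i)^2+3\ell.
\end{equation}
All instances of \eqref{eq:noise} and \eqref{eq:rounding} hold together outside an event of probability at most $3H|\cG_0|^2e^{-\ell}\le p/2$.

Let $\hat b_i$ and $\bar b_i$ correspond to $g=\hat\cT_hf$ and $g=\bar\cT_hf$. The least-squares property gives
\[
\sum_i(\hat b_i^2-2\zeta_i\hat b_i)\le\sum_i(\bar b_i^2-2\zeta_i\bar b_i).
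\]
By \eqref{eq:noise}, $\frac12\sum_i\hat b_i^2-8\ell\le\frac32\sum_i\bar b_i^2+8\ell$. Since $\sum_i\bar b_i^2\le n\eta^2\le\ell$, we get $\sum_i\hat b_i^2\le35\ell$ and $\sum_i(\hat b_i-\bar b_i)^2\le72\ell$. Applying \eqref{eq:rounding} to $\hat\cT_hf-\bar\cT_hf$ bounds its squared norm by $147\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The query bound follows from Lemma~\ref{lem:regression}. There are at most $n$ rounds, and each uses fresh episodes. Thus, with probability at least $1-p$, every round satisfies \eqref{eq:regression} and
\begin{equation}\label{eq:test}
|\hat\rho_h(g)-\rho_h^{\hat\pi}(g)|\le\delta\quad\text{for all }h\in[H],\ g\in\cD_0.
\end{equation}
We work on this event.

Choose $\bar Q_h\in\cF_0$ within $\eta$ of $Q_h^*$, and put $\bar Q_{H+1}=0$. Bellman operators do not increase uniform distances, so $\|\bar Q_h-\bar\cT_h\bar Q_{h+1}\|_\infty\le3\eta$. Since $|w|\eta^2\le\ell$,
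\begin{equation}\label{eq:feasible}
\|\bar Q_h-\hat\cT_h\bar Q_{h+1}\|_w\le(3+12.5)\sqrt\ell.
\end{equation}
Hence Step~2 is always feasible, and $\hat J\ge J^*-\eta$.

Let $(f_h)$ be the maximizer in Step~2, and put $g_h=f_h-\bar\cT_hf_{h+1}$. Then $g_h\in\cD_0$ and $\|g_h\|_w\le28.5\sqrt\ell<\sqrt\beta$. If the algorithm returns, Step~3 and \eqref{eq:test} give $\rho_h^{\hat\pi}(g_h)\le3\delta$ for every $h$. By \eqref{eq:telescope},
\[
\hat J-J(\hat\pi)\le\sum_h\big[\rho_h^{\hat\pi}(g_h)+\eta\big]\le H(3\delta+\eta).
\]
This proves (i).

For (ii), fix $\nu^*$ with $\cR(P,\cG-\cG,\epsilon,\nu^*)<\delta$. Let $\nu_0$ be its image under a nearest-point map to $\cZ_0$. By \eqref{eq:test}, every $g$ passed to Step~4 has $\|g\|_{\Pi(P)}>\delta$. The choice of $\nu^*$ forces $\|g\|_{L^2(\nu^*)}>\epsilon$. Moving a point to its nearest neighbor in $\cZ_0$ changes $g$ by at most $\epsilon/2$. Hence $\|g\|_{L^2(\nu_0)}>\epsilon/2$, and Lemma~\ref{lem:cover} applies. The algorithm never fails and has finitely many rounds, so it returns.
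\end{proof}

\subsection{The Case of Banach Spaces}
Because a family contains every reward in the unit ball, a bound on its optimal Q-functions already gives the completeness we need.

\begin{lem}\label{lem:complete}
Suppose Assumption~\ref{asm:real} holds. After its rewards are divided by $4\Lambda^2$, every member of $\cM$ satisfies Assumption~\ref{asm:complete} with $\cF=\frac1{4\Lambda}\cB_1$ and $\cG=\frac12\cB_1$. In particular, $\cG-\cG=\cB_1$.
\end{lem}

\begin{proof}
Let $h<H$, and take the reward equal to $g\in\cB_1$ at step $h+1$ and zero elsewhere. Its optimal Q-function at step $h$ is $\cT_h^0g$. By positive homogeneity, $\|\cT_h^0f\|_{\cB}\le\Lambda\|f\|_{\cB}$ for all $f\in\cB$. After scaling, $Q_h^*\in\cF$, and for $f\in\cF$ we have $\|\cT_hf\|_{\cB}\le\frac1{4\Lambda^2}+\frac14\le\frac12$.
\end{proof}

We state an explicit rate under the following entropy bounds, which are verified for networks and kernels in Proposition~\ref{prop:examples}. For some $D\ge1$ and all $\eta\in(0,1]$,
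\begin{equation}\label{eq:entropy}
\ln N(\cB_1,\eta)\le D\eta^{-2}\ln(e/\eta),\qquad\ln N_{\cZ}(\cB_1,\eta)\le D\ln(e/\eta).
\end{equation}

\begin{thm}\label{thm:banach}
Suppose Assumption~\ref{asm:real} and \eqref{eq:entropy} hold. Let $n\ge\max\{D,5\}$ and $\iota=\ln(enH/p)$, and put
\[
\mathcal E_P=CH\Lambda^2D^{3/4}\iota\,\big[\Delta_P(n^{-1/4})+n^{-1/4}\big].
\]
Each of the following can be achieved with probability at least $1-p$, using at most $CHn\iota^4$ queries and no knowledge of $\Delta_P$ or of the set of possible transitions.
\begin{enumerate}[(i)]
\item Find $\hat\pi$ and $\hat J$ with $J^*-J(\hat\pi)\le\mathcal E_P$ and $|\hat J-J^*|\le\mathcal E_P$.
\item Without observing rewards, find $\hat\nu$ with $\cR(P,\cB_1,n^{-1/4},\hat\nu)\le\mathcal E_P$.
\end{enumerate}
\end{thm}

\begin{rem}
For an RKHS satisfying \eqref{eq:bellman}, \cite[Theorem~4]{LH} gives error $\widetilde O(H^3\Delta_{\cM}(n^{-1/4}))$ from order $Hn$ queries, given the optimal exploration algorithm. Theorem~\ref{thm:banach} has the same scale $n^{-1/4}$ and, with $\Lambda=H$, the same power of $H$. Taking $p=1/5$ and using Proposition~\ref{prop:LH} also compares the two complexities. For $N=\lceil CHn\iota^4\rceil$,
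\[
\sup_P\Delta_P(N^{-1/2})\le\Delta_{\cM}(N^{-1/2})\le3\sup_P\mathcal E_P.
\]
\end{rem}

\begin{proof}
Scale the rewards as in Lemma~\ref{lem:complete}. We apply Theorem~\ref{thm:upper} with failure probability $p/n$ and
\[
\eta=(D/n)^{1/4},\qquad\ell=C_1\iota\sqrt{Dn},\qquad\epsilon=C_2\iota D^{3/4}n^{-1/4}.
\]
By \eqref{eq:entropy}, the nets can be chosen with $\ln|\cG_0|\le C\iota\sqrt{Dn}$ and $\ln(n|\cZ_0|)\le CD\iota$. Thus \eqref{eq:parameters} holds for suitable universal $C_1,C_2$. Symmetrization and Dudley's bound give
\[
\EE\max_{g\in\cD_0}|\hat\rho(g)-\rho(g)|\le C\sqrt{D/m}\,\ln^{3/2}(em).
\]
By the bounded differences inequality, $m=\lceil C\iota^3\sqrt{Dn}\rceil$ satisfies \eqref{eq:uniform} for every $\delta\ge\eta$. One run therefore takes at most $CHn\iota^3$ queries.

Run the algorithm with $\delta=\eta,2\eta,4\eta,\dots$, up to the first value exceeding $1$, and keep the first returned answer. There are at most $2+\frac14\log_2n\le n$ runs. With probability at least $1-p$, the event in the proof of Theorem~\ref{thm:upper} holds for all of them. Since $\Delta_P\le1$, some run returns, and the first to do so has $\delta\le\max\{\eta,2\Delta_P(\epsilon)\}$. In the original units its errors are at most
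\begin{equation}\label{eq:final}
4\Lambda^2(3H\delta+2H\eta)\le40H\Lambda^2[\Delta_P(\epsilon)+\eta]\le\mathcal E_P.
\end{equation}
This proves (i).

For (ii), use the same procedure with all observed rewards replaced by zero. At its return, $\hat J\le H(3\delta+\eta)$. Fix $h$ and $g\in\cB_1$ with $\|g\|_{L^2(\hat\nu)}\le\eta$, so that $\|g\|_w\le\sqrt\ell$. Let $(Q_j^g)_j$ be the optimal Q-functions for the reward equal to $g/(4\Lambda^2)$ at step $h$ and zero elsewhere. They belong to $\cF$ and satisfy
\[
Q_j^g-\cT_j^0Q_{j+1}^g=\mathbf 1\{j=h\}\,g/(4\Lambda^2).
\]
The calculation in \eqref{eq:feasible} applies to their approximations in $\cF_0$, with an extra term of at most $\sqrt\ell/4$. These approximations are therefore feasible in Step~2. It follows that
\[
\sup_\pi\rho_h^\pi(g)\le4\Lambda^2(\hat J+\eta),
\]
which is at most the left side of \eqref{eq:final}. The same holds for $-g$ and for every $h$. Since $\eta\ge n^{-1/4}$, this proves (ii).
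\end{proof}

\section{Discussion on Efficient Reinforcement Learning}\label{sec:discussion}
We can now give a necessary and sufficient condition that involves no optimization over exploration algorithms.

\begin{thm}\label{thm:char}
Let $(\cM_d)_{d\ge1}$ be families satisfying Assumption~\ref{asm:real}, with $H$ and $\Lambda$ bounded by a polynomial in $d$. Suppose $\ln N(\cB_1,\eta)$ and $\ln N_{\cZ}(\cB_1,\eta)$ are bounded by a polynomial in $d$ and $1/\eta$. The following statements, each for all $d$ and $\tau\in(0,1)$, are equivalent.
\begin{enumerate}[(a)]
\item On every member of $\cM_d$, with probability at least $0.9$, one can find a $\tau$-optimal policy and estimate $J^*$ within $\tau$, using a number of queries polynomial in $d$ and $1/\tau$.
\item Such an estimate of $J^*$ can be obtained with polynomially many queries when $P$ is revealed.
\item There is a polynomial $q$ such that $\sup_P\Delta_P(1/q(d,1/\tau))\le\tau$.
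\end{enumerate}
\end{thm}

\begin{proof}
Clearly (a) implies (b). If (b) holds with $n$ queries, Proposition~\ref{prop:LH} gives $\Delta_P(n^{-1/2})\le3\tau$ for each $P$. This proves (c).

Assume (c), scale as in Lemma~\ref{lem:complete}, and put $p=0.1$ and $\delta=\tau/(20H\Lambda^2)$. Choose an inverse polynomial $\epsilon$ with $\sup_P\Delta_P(\epsilon)<\delta$. Then $\ln|\cZ_0|$ is polynomially bounded. For $\eta\le\delta$, take $\ell=\ln(6H|\cG_0|^2/p)$ and $n=\lfloor\ell/\eta^2\rfloor$. The first condition in \eqref{eq:parameters} holds. The second holds once $\epsilon^2\ge C\eta^2\ln(n|\cZ_0|)$, which is true for a sufficiently small inverse polynomial $\eta$. With $m=\lceil2(\ell+\ln n)/\delta^2\rceil$, Theorem~\ref{thm:upper} gives (a).
\end{proof}

Given the bound on the domain entropy, the assumption on $N(\cB_1,\eta)$ is a condition on supervised learning. On a finite set $\cZ_0$, uniform entropy is at most the fat-shattering dimension at a comparable scale times $C\ln^2(e|\cZ_0|/\eta)$ \cite{ABCH}. It is therefore enough that this dimension be polynomially bounded. The two main examples satisfy the stronger bounds \eqref{eq:entropy}.

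\begin{prop}\label{prop:examples}
Let $\cZ$ lie in the Euclidean unit ball of $\mathbb R^d$.
\begin{enumerate}[(i)]
\item Let $\cB$ be the Barron space whose unit ball is the closed absolutely convex hull of the neurons $\max\{0,\omega\cdot z+b\}$ with $\|\omega\|_2+|b|\le1$. Then \eqref{eq:entropy} holds with $D=Cd$.
\item Let $\cB$ be an RKHS with $k(z,z)\le1$ and $\|k(z,\cdot)-k(z',\cdot)\|_{\cB}\le K\|z-z'\|_2^\gamma$, where $K\ge1$ and $0<\gamma\le1$. Then \eqref{eq:entropy} holds with $D=Cd\gamma^{-1}\ln(eK)$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases the domain entropy is bounded by covering the Euclidean ball. For (i), write a function as an average of signed neurons and sample $j$ of them. By symmetrization and the contraction inequality \cite{LT}, the expected uniform error is at most $C/\sqrt j$. Take $j=\lceil C/\eta^2\rceil$ and round each neuron to a net of size $(C/\eta)^{d+1}$.

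For (ii), restrict the ball to an $\eta/4$-net $\cZ_0$. The dual Sudakov inequality \cite{LT} bounds the entropy of a Euclidean unit ball at scale $\eta$, in any seminorm, by $C\eta^{-2}(\EE\|G\|)^2$, where $G$ is standard Gaussian. For the seminorm $\max_{z\in\cZ_0}|f(z)|$, we have $(\EE\|G\|)^2\le2\ln(2|\cZ_0|)$. An $\eta/2$-net for this seminorm is a uniform $\eta$-net.
\end{proof}

Part (ii) includes the Laplace kernel, with $\gamma=1/2$, despite its slow eigenvalue decay. We close with an example showing why the simulator matters.
\bigskip

\noindent\textbf{Informative States That Cannot Be Reached.}
Let $H=1$, $\cS=\{s_0,s_1\}$ and $\cA=\{0,1\}^d$, with initial state $s_0$. For $c\in\mathbb R^{\cA}$, define
\[
f_c(s_0,a)=c_a,\qquad f_c(s_1,a)=\sum_b(-1)^{a\cdot b}c_b,\qquad\|f_c\|_{\cB}=\|c\|_1.
\]
If $\nu$ is uniform on $\{s_1\}\times\cA$, Parseval's identity gives $\|c\|_\infty\le\|f_c\|_{L^2(\nu)}$. Hence $\Delta_P(\epsilon)\le\epsilon$. The domain entropy is $O(d)$, and sampling $Cd/\eta^2$ coordinates gives $\ln N(\cB_1,\eta)\le Cd^2/\eta^2$. Theorem~\ref{thm:char} therefore applies. A learner restricted to episodes, or to resets at visited states, never observes $s_1$. It faces a bandit with $2^d$ arms and needs $\Omega(2^d)$ samples to find a single rewarding one. Related obstacles in sparse RL appear in \cite{Hao}.

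\section{Conclusions and Future Works}
With a generative simulator, a good sampling distribution does not have to be known in advance. It can be built from the failures of optimistic policies at a cost linear in the domain entropy, and this dependence is optimal up to logarithms. For Banach spaces of polynomial complexity, with optimal Q-functions of polynomial norm, the known-transition perturbational complexity alone decides whether RL is efficient.

Several questions remain. First, the characterization is up to polynomial factors: the scales $n^{-1/2}$ in Proposition~\ref{prop:LH} and $n^{-1/4}$ in Theorem~\ref{thm:banach} differ, as they do in \cite{LH}. Second, for finite classes the test episodes contribute a factor $\delta^{-2}$, which we have not shown to be necessary. Third, the example in Theorem~\ref{thm:lower} has many actions, and we do not know whether a Banach space with two actions can give the same separation. Finally, Algorithm~\ref{alg} optimizes over the function class and samples from an exponentially weighted distribution on the domain. It would be useful to identify classes for which both steps take polynomial time.

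\end{document}
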